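# Bayesian Median Loss Estimators Can Be Inadmissible under Median Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the estimator that minimizes the posterior median of the Euclidean loss is admissible when estimators are compared by the sampling median of the same loss. We treat full and curved exponential families whose sufficient statistic has a bounded density, with smooth, positive, proper priors. The answer involves a vector field $\omega$ computed from the Fisher information alone. If $\omega$ has nonzero curl at one point and a uniform consistency condition holds, the estimator is dominated on the whole parameter space at every sufficiently large sample size. This happens for two exponential means with any independent proper conjugate priors. The domination comes from a local modification and gains a relative amount of order $1/n$. Conversely, on a convex region where the curl vanishes, no local modification achieves such a gain. We also give a correction, independent of the prior, after which no such gain is possible.

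*Key words:* Admissibility, exponential family, loss function, median, posterior, second order asymptotics

*2020 MSC:* 62C15, 62F12, 62F15

## 1. Introduction

In Wald's decision theory [14], a Bayes rule for a proper prior is admissible whenever it is unique and has finite Bayes risk. The reason is that expectations can be iterated, so minimizing the posterior expected loss also minimizes an average of the risk. Yu and Clarke [15, 16] proposed judging a loss by its median. Their *posterior medloss estimator* of $\theta\in\Omega\subset\mathbb R^p$ is

$$\delta_n=\arg\min_{a\in\mathbb R^p}\ \operatorname*{med}_{\pi(\Theta|x^n)}\|a-\Theta\|, \tag{1}$$

the center of a smallest ball holding half of the posterior mass. They showed in [15] that it is asymptotically normal and efficient. The corresponding Frequentist criterion for an estimator $d$ is the *median risk*

$$R(d,\theta)=\inf\{r: P_\theta(\|d-\theta\|\le r)\ge 1/2\}.$$

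Replacing the distance by a continuous, strictly increasing function of it changes neither (1) nor comparisons of median risks.

Our question is whether Wald's guarantee survives: with a proper prior, is $\delta_n$ admissible for $R$? Medians cannot be iterated, so the usual proof is unavailable. We show that the conclusion itself fails in ordinary models, and we identify the obstruction.

Let $\mathcal I(\theta)$ be the Fisher information and let $Z\sim N(0,\mathcal I(\theta)^{-1})$. Define

$$s(\theta)=\operatorname{med}\|Z\|,\qquad W(\theta)=E\big[ZZ^\top\,\big|\,\|Z\|=s(\theta)\big],\qquad \omega=s\,(\mathcal I-W^{-1})\nabla s. \tag{2}$$

Call $\omega$ *closed* at a point if $\partial_i\omega_j=\partial_j\omega_i$ there for all $i,j$. Under conditions (A1)–(A3) below, if $\omega$ fails to be closed at a single point, then $\delta_n$ is inadmissible for all large $n$. The prior does not appear in (2), so changing it does not remove the obstruction.

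For a simple example, take independent exponential samples of size $n$ with means $\theta_1$ and $\theta_2$, and give the means independent proper inverse gamma priors. If the priors have finite variance, the posterior mean is admissible for mean squared error at every $n$. By contrast, for every choice of these priors, $\delta_n$ is inadmissible for median squared error once $n$ is large.

The closest earlier work is the theory of second order admissibility for expected loss, due to Levit [11], Ghosh and Sinha [6], DasGupta and Ghosh [5] and Hartigan [8, 9]; see also Brown [4]. From it we take the idea that an estimator can be improved when its bias does not correspond to the gradient of a log prior. There, the gradient condition holds automatically for Bayes rules. Here it is the Bayes rule that violates it. Moreover, our domination is an exact inequality at fixed $n$, with no remainder term. Hwang [10] and Manski and Tetenov [12] compare estimators through the whole distribution of the loss, and [12, 16] discuss quantile criteria. We know of no earlier result on the inadmissibility of (1) under proper priors in regular models.

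Section 2 proves the inadmissibility theorem and applies it to models with independent components. Section 3 bounds the possible improvement, which gives a converse and a corrected estimator. Section 4 compares the resulting procedures.

## 2. Main results

Let $X_1,\dots,X_n$ be IID with density

$$f(x|\theta)=\exp\{\eta(\theta)^\top T(x)-\psi(\eta(\theta))\},\qquad \theta\in\Omega,$$

where $\Omega\subset\mathbb R^p$ is open, $T(x)\in\mathbb R^k$ and $k\ge p$. Let $\mathcal N$ be the interior of the natural parameter space. Smooth means $C^\infty$, and $\delta_n$ is any measurable minimizer in (1). We use three conditions.

**(A1)** The map $\eta:\Omega\to\mathcal N$ is smooth, has derivative $\dot\eta$ of rank $p$, and is a homeomorphism onto its image. For each compact subset of $\mathcal N$ there is a $j$ such that $T(X_1)+\dots+T(X_j)$ has Lebesgue densities bounded uniformly over that subset.

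**(A2)** The prior is a probability with a smooth positive density $\pi$ on $\Omega$.

**(A3)** $\sup_{\theta\in\Omega}R(\delta_n,\theta)/(1+\|\theta\|)\to0$.

Conditions (A1) and (A2) are assumed throughout, and (A3) only where stated. We write $\epsilon=n^{-1/2}$, and $c,C$ denote positive constants.

The proof of the main theorem needs four lemmas. The first is the saddlepoint expansion for $\bar T=n^{-1}\sum T(X_i)$, which we quote from Barndorff-Nielsen and Cox [1]. It is the local Edgeworth expansion [2, Theorem 19.2] at the mean of a tilted law.

**Lemma 1.** *Let $\bar t$ range over a compact subset of $\nabla\psi(\mathcal N)$, and let $\nabla\psi(\hat\eta)=\bar t$. For large $n$, under any $\eta\in\mathcal N$, the statistic $\bar T$ has a continuous density whose value at $\bar t$ is*

$$\Big(\frac n{2\pi}\Big)^{k/2}\frac{\exp\{-n[(\hat\eta-\eta)^\top\bar t-\psi(\hat\eta)+\psi(\eta)]\}}{\{\det\psi''(\hat\eta)\}^{1/2}}\,\{1+\epsilon^2a_1(\bar t)+O(\epsilon^3)\},$$

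*where $a_1$ is smooth and the remainder is uniform.*

Next, let $\phi_\theta$ be the density of $N(0,\mathcal I(\theta)^{-1})$, let $dS$ be surface measure (counting measure if $p=1$), and put

$$M(\theta,\sigma)=\frac1\sigma\int_{\|z\|=\sigma}zz^\top\phi_\theta(z)\,dS,\qquad A(\theta)=M(\theta,s(\theta)).$$

These matrices are positive definite and are diagonal in any orthonormal eigenbasis of $\mathcal I$. The functions $s$, $A$ and $\omega$ are smooth by the implicit function theorem.

**Lemma 2.** *We have $\operatorname{tr}A=s\int_{\|z\|=s}\phi_\theta\,dS$ and*

$$\partial_\sigma M(\theta,s)=\int_{\|z\|=s}(I-\mathcal Izz^\top)\phi_\theta\,dS,\qquad \partial_\sigma M(\theta,s)\,\nabla s=-A\omega. \tag{3}$$

*For each $\sigma>0$, the function $\alpha\mapsto\int_{\|z\|\le\sigma}\phi_\theta(\alpha+z)\,dz$ has its unique maximum at $0$, with negative definite Hessian $-M\mathcal I$. This last assertion holds for any positive definite matrix in place of $\mathcal I$.*

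*Proof.* The trace formula is immediate and gives $W=s^2A/\operatorname{tr}A$. By the divergence theorem, $M=\int_{\|z\|\le\sigma}(I-\mathcal Izz^\top)\phi_\theta\,dz$. This gives the first identity in (3). Its right side equals $(\operatorname{tr}A/s)I-sA\mathcal I=-sA(\mathcal I-W^{-1})$, which gives the second.

The function of $\alpha$ has gradient $\sigma^{-1}\int_{\|z\|=\sigma}z\,\phi_\theta(\alpha+z)\,dS$, and hence the stated Hessian. It is even and log-concave [13], so its maximum is unique. □

We now introduce coordinates for $\bar T$. Fix a bounded convex open set $V$ with $\bar V\subset\Omega$, and let $\mu(y)=\nabla\psi(\eta(y))$. For $y$ near $\bar V$, choose a smooth $k\times(k-p)$ matrix $B(y)$ with $\dot\eta^\top B=0$ and $B^\top(\psi'')^{-1}B=I$. Write

$$\bar t=\mu(y)+B(y)e,\qquad \xi=(y,e).$$

Since $\dot\mu=\psi''\dot\eta$, we have

$$[\dot\mu,B]^\top(\psi'')^{-1}[\dot\mu,B]=\operatorname{diag}(\mathcal I,I). \tag{4}$$

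As $\mu$ is injective, for small $e_0$ these are smooth coordinates near the closure of $D=V\times\{\|e\|<e_0\}$. If $k=p$, the coordinate $e$ is absent. Let $E_n$ be the event that $\bar T$ has coordinates in $D$. By Chernoff's bound, $P_\theta(E_n^c)\le Ce^{-cn}$ uniformly on compact subsets of $V$.

On $E_n$ the likelihood ratio of $\theta$ to $y$ is $e^{-nK(\xi,\theta)}$, where, with $\Delta=\eta(\theta)-\eta(y)$,

$$K(\xi,\theta)=\{\psi(\eta(y)+\Delta)-\psi(\eta(y))-\Delta^\top\mu(y)\}-\Delta^\top B(y)e.$$

By convexity, the term in braces is at least $c\min(\|\Delta\|^2,\|\Delta\|)$. By (A1), $\|\Delta\|\ge c\min(\|\theta-y\|,1)$. Together with $\dot\eta^\top B=0$, this gives $\|B^\top\Delta\|\le C\min(\|\Delta\|^2,\|\Delta\|)$. After decreasing $e_0$, we therefore have, for all $\xi\in\bar D$ and $\theta\in\Omega$,

$$K(\xi,\theta)\ge c\min(\|\theta-y\|^2,1),\qquad \|\nabla_\xi K\|\le C(1+K). \tag{5}$$

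In particular, $y$ is the MLE. Let $\mathcal J(\xi)$ be the Hessian of $K(\xi,\cdot)$ at $y$. It is positive definite, and $\mathcal J(y,0)=\mathcal I(y)$. Define the cubic form $Q_y$ by

$$\epsilon^{-2}K\big((y,0),y+\epsilon z\big)=\tfrac12z^\top\mathcal I(y)z+\epsilon Q_y(z)+O(\epsilon^2).$$

**Lemma 3.** *For large $n$, the minimizer in (1) is unique on $E_n$, and*

$$\delta_n=y+\epsilon^2g(\xi)+O(\epsilon^4)\quad\text{in }C^1(\bar D).$$

*Here $g$ is smooth and, with all functions evaluated at $y$,*

$$A\mathcal I\,g(y,0)=A\nabla\log\pi-\frac1s\int_{\|z\|=s}z\,Q_y(z)\phi_y(z)\,dS. \tag{6}$$

*Proof.* The posterior density of $z=(\Theta-y)/\epsilon$ is $H/N_n(\xi)$, where $N_n$ is the normalizing constant and

$$H(\xi,\epsilon,z)=\frac{\pi(y+\epsilon z)}{\pi(y)}\exp\{-\epsilon^{-2}K(\xi,y+\epsilon z)\}.$$

For bounded $z$, the function $H$ extends smoothly through $\epsilon=0$. It satisfies $H(\xi,0,z)=e^{-z^\top\mathcal Jz/2}$ and $H(\xi,-\epsilon,-z)=H(\xi,\epsilon,z)$.

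Split $N_n$ using a smooth cutoff $\zeta(\theta-y)$ that has small support and equals one near zero. By (5) and the propriety of the prior, the outer part and its $\xi$-gradient are exponentially small. The inner part, $\int\zeta(\epsilon z)H\,dz$, is even in $\epsilon$. It is also smooth in $(\xi,\epsilon)$, since each derivative of the integrand is bounded by a polynomial times $e^{-c\|z\|^2}$. Thus

$$N_n=N_0+O(\epsilon^2)\ \text{ in }C^1(\bar D),\qquad N_0(\xi)=\int e^{-z^\top\mathcal Jz/2}dz.$$

It follows that the posterior of $z$ converges in total variation to $N(0,\mathcal J^{-1})$, uniformly in $\xi$.

Let $\alpha_n$ and $\sigma_n$ be the center and radius of any smallest ball of mass $1/2$ in the variable $z$. By Lemma 2 and compactness, $(\alpha_n,\sigma_n)\to(0,\sigma_0(\xi))$ uniformly, where $\sigma_0$ is the median norm under the limiting law. Put $G=\int_{\|z\|\le\sigma}H(\xi,\epsilon,\alpha+z)\,dz$. At $(\alpha_n,\sigma_n)$,

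$$G=N_n/2,\qquad \nabla_\alpha G=0,$$

for otherwise the ball could be moved and then shrunk.

Regard $N_n$ as a free parameter $N$. At $\epsilon=0$, $\alpha=0$, $\sigma=\sigma_0$, the Jacobian of this system in $(\sigma,\alpha)$ is block diagonal, and it is invertible by Lemma 2. The implicit function theorem gives uniqueness and $\alpha_n=\alpha(\xi,\epsilon,N_n(\xi))$ with $\alpha$ smooth. By the symmetry of $H$, the function $\alpha$ is odd in $\epsilon$. Hence $\alpha_n=\epsilon g(\xi)+O(\epsilon^3)$ in $C^1$, as required.

Finally, $\nabla_\alpha G=0$ reads $\int_{\|z\|=\sigma_n}zH(\xi,\epsilon,\alpha_n+z)\,dS=0$. At $e=0$, this value of $H$ is proportional to

$$\phi_y(z)\big[1+\epsilon\{z^\top\nabla\log\pi-Q_y(z)-z^\top\mathcal Ig\}+O(\epsilon^2)\big].$$

The terms of order $\epsilon$ give (6). □

**Lemma 4.** *Let $v$ be a smooth vector field on $\Omega$. Suppose that on $E_n$ the estimator $d_n$ equals $y+\epsilon^2\{g(\xi)+v(y)\}+O(\epsilon^4)$ in $C^1(\bar D)$. For large $n$, the measure $P_\theta(d_n\in\cdot\,,E_n)$ has a continuous density $q_n(\cdot|\theta)$ near $\theta$. Uniformly for bounded $z$ and for $\theta$ in compact subsets of $V$,*

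$$\epsilon^pq_n(\theta+\epsilon z|\theta)=\phi_\theta(z)\{1+\epsilon P_1(\theta,z)+\epsilon^2P_2(\theta,z)+O(\epsilon^3)\}, \tag{7}$$

*where $P_2$ is smooth and*

$$P_1=z^\top\nabla_\theta\log\phi_\theta(z)+Q_\theta(z)+z^\top\mathcal I(\theta)\{g(\theta,0)+v(\theta)\}. \tag{8}$$

*Moreover, with the same uniformity and a smooth function $s_2$,*

$$R(d_n,\theta)=\epsilon\{s(\theta)+\epsilon^2s_2(\theta)+O(\epsilon^3)\}. \tag{9}$$

*The conclusions are uniform over the fields $tv$, $0\le t\le1$, if the hypothesis is.*

*Proof.* By Lemma 1, the density of $\xi$ on $D$ is

$$\epsilon^{-k}J(\xi)\exp\{-\epsilon^{-2}[K_0(\xi)+K(\xi,\theta)]\}\{1+\epsilon^2a_1+O(\epsilon^3)\},$$

with $J$ and $K_0$ smooth. By (4), $J(y,0)=(2\pi)^{-k/2}\{\det\mathcal I(y)\}^{1/2}$ and $K_0=\|e\|^2/2+O(\|e\|^3)$. We may take $e_0$ so small that $K_0\ge\|e\|^2/4$.

Write $h=g+v$. For fixed $e$, the map $y\mapsto d_n$ is $C^1$-close to the identity. It is therefore injective on $V$, and for large $n$ its image contains any given compact subset of $V$. Its inverse is $y=a-\epsilon^2h(a,e)+O(\epsilon^4)$, with Jacobian $1-\epsilon^2\operatorname{div}_ah+O(\epsilon^4)$. Changing variables and integrating over $e$ gives a continuous density $q_n$.

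Now put $a=\theta+\epsilon z$ and $e=\epsilon x$. Then $\theta=y-\epsilon z'$, where $z'=z-\epsilon h(\theta+\epsilon z,\epsilon x)+O(\epsilon^3)$. Expand the integrand through order $\epsilon^2$. The remainder is bounded by $\epsilon^3e^{-\|x\|^2/4}$ times a polynomial in $\|x\|$. The leading term is $\phi_\theta(z)$ times the standard normal density of $x$. The relative term of order $\epsilon$ is (8) plus an odd polynomial in $x$. Integration over $x$ gives (7).

Since $P_1$ is odd in $z$, integrating (7) over a ball gives

$$P_\theta(\|d_n-\theta\|\le\epsilon\sigma)=\int_{\|z\|\le\sigma}\phi_\theta\,(1+\epsilon^2P_2)\,dz+O(\epsilon^3). \tag{10}$$

Inverting this at $1/2$ gives (9). All the bounds depend only on finitely many derivatives of $v$ and on the remainder in the hypothesis, which proves the last assertion. □

We can now state the inadmissibility theorem.

**Theorem 1.** *Assume (A1)–(A3), and suppose $\omega$ is not closed at $\theta_0$. For every sufficiently small open ball $U$ centered at $\theta_0$, there are $\gamma>0$, $n_0$, and nonrandomized estimators $\tilde\delta_n$, equal to $\delta_n$ whenever $\delta_n\notin U$, such that for all $n\ge n_0$:*

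*(i) $R(\tilde\delta_n,\theta)\le R(\delta_n,\theta)$ for every $\theta\in\Omega$;*

*(ii) $R(\tilde\delta_n,\theta)\le(1-\gamma/n)R(\delta_n,\theta)$ on the ball concentric with $U$ of half its radius.*

*In particular, $\delta_n$ is inadmissible for the median risk for every $n\ge n_0$.*

**Remark 1:** The improvement changes only estimates that fall in a small ball. It thus differs from Stein's phenomenon, which depends on behavior at infinity.

**Remark 2:** A risk expansion alone cannot prove (i). Near the boundary of $U$ the leading term of the improvement tends to zero, so the remainder could reverse its sign. Step 3 below gives an exact sign there.

*Proof.* There are four steps. We move $\delta_n$ along a flow and differentiate its coverage probability, choose the flow, treat the boundary of $U$, and collect the estimates.

Translate so that $\theta_0=0$, and put $b=\nabla\log\pi+\omega$. After relabeling coordinates,

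$$\beta:=\partial_1b_2-\partial_2b_1=\partial_1\omega_2-\partial_2\omega_1$$

is nonzero at the origin. Let $U$ and $V$ be the open balls about the origin with radii $r_0$ and $3r_0$, where $r_0$ is so small that $\bar V\subset\Omega$ and $\beta\ne0$ on $\bar V$.

**1.** Let $v$ be a smooth vector field vanishing outside $U$, with flow $\Phi_t$. For $0\le t\le1$, let $d_{n,t}=\Phi_{t/n}(\delta_n)$ on $E_n$, and $d_{n,t}=\delta_n$ otherwise. By Lemma 3, Lemma 4 applies with the field $tv$. Denote the resulting density by $q_{n,t}$. Write $r=R(\delta_n,\theta)$ and

$$C_n(t,\theta)=P_\theta(\|d_{n,t}-\theta\|\le r),$$

so that $C_n(0,\theta)\ge1/2$. For $\|\theta\|\le2r_0$ and large $n$, the transport formula gives the exact identity

$$\partial_tC_n=-\frac{F_n}{n},\qquad F_n(t,\theta)=\int_{\|a-\theta\|=r}v(a)^\top\frac{a-\theta}{r}\,q_{n,t}(a|\theta)\,dS. \tag{11}$$

Substitute $a=\theta+\epsilon z$ and use (7) and (9). The term of order $\epsilon^{-1}$ vanishes by symmetry, so uniformly in $t$ and $\theta$,

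$$F_n\to\sum_{i,j}A_{ij}\partial_jv_i+v^\top\frac1s\int_{\|z\|=s}zP_1\phi_\theta\,dS.$$

Take divergences of matrices by rows. By (8), (6) and then (3),

$$\frac1s\int_{\|z\|=s}zP_1\phi_\theta\,dS=\operatorname{div}_\theta M(\theta,\sigma)\big|_{\sigma=s}+A\nabla\log\pi+tA\mathcal Iv=\operatorname{div}A+Ab+tA\mathcal Iv.$$

Consequently,

$$F_n\to Lv+t\,v^\top A\mathcal Iv,\qquad Lv:=\operatorname{div}(Av)+b^\top Av. \tag{12}$$

**2.** We construct $v$ with $Lv<0$ throughout $U$. Put $D_i=\partial_i+b_i$, so that $Lv=\sum_iD_i(Av)_i$. The commutator $D_1D_2-D_2D_1$ is multiplication by $\beta$. Hence, for any smooth $f$ with compact support in $U$, the field

$$u=A^{-1}\big(D_2(f/\beta),\,-D_1(f/\beta),\,0,\dots,0\big)^\top$$

has compact support in $U$ and solves $Lu=f$. Solving an underdetermined equation by a differential operator in this way is a known device; see Gromov [7, Section 2.3.8].

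Let $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ otherwise. Put $w(\theta)=\chi(r_0^2-\|\theta\|^2)\,\theta$. With $x=r_0^2-\|\theta\|^2>0$,

$$Lw=\chi(x)\{-2x^{-2}\theta^\top A\theta+O(1)\},$$

which is negative in $U$ near its boundary. We can therefore choose $f\ge0$ as above with $f>Lw$ on all of $U$. Then $v=w-u$ satisfies $Lv<0$ on $U$, and $v=w$ outside a compact subset of $U$.

**3.** For unit vectors $\nu$, write $q(\nu)=\epsilon^pq_{n,t}(\theta+r\nu|\theta)$. By (7) and (9), there are $c_1,C_1>0$ such that, for large $n$, $t\in[0,1]$ and $\|\theta\|\le2r_0$,

$$c_1\le q(\nu)\le C_1,\qquad |q(\nu)-q(-\nu)|\le C_1r.$$

Put $C_2=2C_1(1+r_0)$. Choose $\kappa\in(0,r_0^2)$ so small that $\kappa^2\le c_1r_0^2/(pC_2)$ and that $v(a)=w(a)$ whenever $r_0^2-\|a\|^2\le\kappa$. We claim that, for all large $n$,

$$F_n(t,\theta)\le0\quad\text{if}\quad 0\le t\le1,\quad \|\theta\|\le2r_0,\quad r_0^2-\|\theta\|^2\le\kappa/2. \tag{13}$$

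For these $\theta$ and large $n$, the sphere in (11) lies in $\{a:r_0^2-\|a\|^2\le\kappa\}$. With $\tau=\theta^\top\nu$, the quantity $F_n$ is then a positive multiple of

$$\int_{\|\nu\|=1}\chi(r_0^2-\|\theta+r\nu\|^2)\,(\tau+r)\,q(\nu)\,dS.$$

For $\tau>0$, put $\chi_\pm=\chi(r_0^2-\|\theta\|^2-r^2\mp2r\tau)$. Since $(\log\chi)'\ge\kappa^{-2}$ on $(0,\kappa]$, we have $\chi_+\le\chi_-e^{-4r\tau/\kappa^2}$. This also holds when $\chi_+=0$. For large $n$ we have $4r\tau\le\kappa^2$, and so

$$\chi_--\chi_+\ge2r\tau\chi_-/\kappa^2.$$

The values of the integrand at $\nu$ and $-\nu$ add up to

$$-(\chi_--\chi_+)\tau q(\nu)+\chi_-\tau\{q(\nu)-q(-\nu)\}+r\{\chi_+q(\nu)+\chi_-q(-\nu)\},$$

which is at most $r\chi_-(C_2-2c_1\tau^2/\kappa^2)$.

On the hemisphere $\tau>0$, both $\chi_-$ and $\tau^2$ are nondecreasing functions of $\tau$. The mean of $\tau^2$ there is $\|\theta\|^2/p\ge r_0^2/(2p)$. Chebyshev's association inequality gives

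$$\int_{\tau>0}\chi_-\tau^2\,dS\ge\frac{r_0^2}{2p}\int_{\tau>0}\chi_-\,dS.$$

By the choice of $\kappa$, this proves (13).

**4.** The set $U_0=\{\theta:r_0^2-\|\theta\|^2\ge\kappa/2\}$ is a compact subset of $U$ containing the ball of radius $r_0/2$. By (12) and Step 2, there are $t_0\in(0,1]$ and $c_0>0$ such that $F_n\le-c_0$ on $[0,t_0]\times U_0$ for large $n$. Define $\tilde\delta_n=d_{n,t_0}$. Then (11) and (13) give $C_n(t_0,\theta)\ge1/2$ for $\|\theta\|\le2r_0$.

By (A3), for large $n$ we have $r<\|\theta\|/2$ simultaneously for all $\|\theta\|>2r_0$. For these $\theta$, the ball of radius $r$ about $\theta$ misses $U$. The flow preserves $U$ and fixes every point outside it, so $C_n(t_0,\theta)=C_n(0,\theta)\ge1/2$. This proves (i).

On $U_0$ we have $C_n(t_0,\theta)\ge1/2+c_0t_0/n$. By (7), the event $(1-\gamma/n)r<\|\tilde\delta_n-\theta\|\le r$ has probability at most $C\gamma/n+Ce^{-cn}$. Taking $\gamma$ small gives (ii). □

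When the coordinates of $\theta$ belong to independent experiments, the condition on $\omega$ can be decided completely.

**Corollary 1.** *Suppose $\Omega$ is a product of open intervals and $\mathcal I(\theta)^{-1}=\operatorname{diag}(\lambda_1(\theta_1),\dots,\lambda_p(\theta_p))$. Then $\omega$ is closed throughout $\Omega$ if and only if at most one $\lambda_j$ is nonconstant.*

*In particular, for the means of $p\ge2$ independent exponential samples of size $n$, with any independent proper inverse gamma priors, $\delta_n$ is inadmissible for the median risk for all sufficiently large $n$.*

*Proof.* Write $s^2=m(\lambda)$, with subscripts on $m$ denoting derivatives in $\lambda$. The function $m$ is real analytic on $(0,\infty)^p$ by the analytic implicit function theorem. The identity $\partial_{\lambda_j}\phi=\frac12\partial_{z_j}^2\phi$ and the divergence theorem give

$$\partial_{\lambda_j}P(\|Z\|\le\sigma)=-M_{jj}/(2\lambda_j).$$

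Since $\partial_\sigma P(\|Z\|\le\sigma)=\operatorname{tr}M/\sigma$, implicit differentiation gives $m_j=W_{jj}/\lambda_j$. Hence

$$\omega_j=\frac{(m_j-1)\lambda_j'}{2\lambda_j},\qquad \partial_i\omega_j-\partial_j\omega_i=\tfrac12m_{ij}\lambda_i'\lambda_j'\Big(\frac1{\lambda_j}-\frac1{\lambda_i}\Big).$$

The second expression vanishes if at most one $\lambda_j$ is nonconstant.

Suppose instead that $\lambda_1$ and $\lambda_2$ are nonconstant and $\omega$ is closed. Fix the other coordinates and omit them from the notation. Then $m_{12}$ vanishes on an open set of pairs $(\lambda_1,\lambda_2)$, and hence on $(0,\infty)^2$. It follows that

$$m(t,t)+m(1,1)=m(t,1)+m(1,t).$$

Dividing by $t$ and letting $t\to\infty$ gives $\operatorname{med}\chi^2_2=2\operatorname{med}\chi^2_1$. This is false, since the left side is $2\log2>1.38$ and the right side is less than $0.92$.

For exponential means, (A1) and (A2) hold and $\lambda_j=\theta_j^2$. It remains to check (A3). Under the posterior, $\Theta_j=(n\bar X_j+\text{const})/G_j$, where $G_j$ is standard gamma with shape $n+\text{const}$. So, for large $n$ and all data, the ball of radius $C(1+\|\bar X\|)/\sqrt n$ about $\bar X$ has posterior mass above $1/2$. The ball defining $\delta_n$ is no larger and must meet it. Therefore

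$$\|\delta_n-\bar X\|\le2C(1+\|\bar X\|)/\sqrt n.$$

Since $E_\theta\|\bar X-\theta\|^2=\|\theta\|^2/n$, condition (A3) follows. □

**Remark 3:** Conditions (A1)–(A3) also hold in nonlinear regression with standard normal errors and $n$ replicates at each of $k$ design points, provided that the mean vector $\eta(\theta)$ is smooth and bi-Lipschitz on $\mathbb R^p$ and the prior is a nondegenerate normal. To check (A3), put $\ell=\epsilon(1+\|\theta\|)$. With probability at least $1/2$ we have $\|\bar T-\eta(\theta)\|\le C\epsilon$. The unnormalized posterior density of $z=(\Theta-\theta)/\epsilon$ is then at most $\exp(C+C\ell\|z\|-c\|z\|^2)$ everywhere and at least $\exp(-C-C\ell)$ on the unit ball. More than half of its mass therefore lies in $\|z\|\le C'(1+\ell)$, so $R(\delta_n,\theta)\le2C'\epsilon(1+\ell)$.

## 3. Asymptotics for corrected estimators

We next bound what a local modification can gain. The competitor may be any estimator, including a randomized one, and need not have an expansion. We treat the whole family

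$$d_n=\delta_n+v(\delta_n)/n,\qquad b_v=\nabla\log\pi+\omega+\mathcal Iv, \tag{14}$$

where $v$ is a smooth vector field on $\Omega$, set equal to zero outside $\Omega$.

Let $V$ again be bounded, convex and open, with $\bar V\subset\Omega$. Let $S\subset V$ be compact, and let $\gamma\ge0$ be smooth with compact support in $V$. Say that the gain $\gamma$ is *attainable on $S$* if, for infinitely many $n$, there is an estimator $d_n'$ that equals $d_n$ whenever $d_n\notin S$ and satisfies

$$R(d_n',\theta)\le\{1-\gamma(\theta)/n\}R(d_n,\theta)\qquad\text{for all }\theta\in V.$$

Call $(d_n)$ *locally improvable in $V$* if some $\gamma\not\equiv0$ is attainable on some such $S$.

**Theorem 2.** *Assume (A1) and (A2). If $\gamma$ is attainable on $S$ for the estimators (14), then every smooth positive function $\rho$ on $V$ satisfies*

$$\int_V\gamma\,(\operatorname{tr}A)\,\rho\,d\theta\le\frac12\int_S(b_v-\nabla\log\rho)^\top A\mathcal I^{-1}(b_v-\nabla\log\rho)\,\rho\,d\theta. \tag{15}$$

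*Proof.* As in Blyth's method [3], we average against an auxiliary prior. The loss will be a zero-one loss whose radius depends on $\theta$.

**1.** Choose an open set $V_1$ containing $S$ and the support of $\gamma$, with $\bar V_1\subset V$. Normalize $\rho$ to be a probability density on $V_1$. By (9), for a sufficiently large constant $C$, the smooth function

$$\ell(\theta,\epsilon)=s+\epsilon^2(s_2-\gamma s)+C\epsilon^3$$

satisfies $R(d_n',\theta)\le\epsilon\ell(\theta,\epsilon)$ on $V_1$ for the large $n$ under consideration. Hence $P_\theta(\|d_n'-\theta\|\le\epsilon\ell)\ge1/2$. On the other hand, (10) and Lemma 2 give

$$P_\theta(\|d_n-\theta\|\le\epsilon\ell)=\tfrac12-\epsilon^2\gamma\operatorname{tr}A+O(\epsilon^3).$$

Let $G_n(a)$ be the posterior probability, under the prior $\rho$, of $\{\theta\in V_1:\|a-\theta\|\le\epsilon\ell(\theta,\epsilon)\}$. Subtracting the two coverage probabilities and using Fubini's theorem,

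$$\epsilon^2\int\gamma(\operatorname{tr}A)\rho\,d\theta\le E_\rho\Big[\big\{\sup_aG_n(a)-G_n(d_n)\big\}\,1\{d_n\in S\}\,1_{E_n}\Big]+O(\epsilon^3). \tag{16}$$

Here $E_\rho$ is expectation under the joint law of the parameter and the data.

**2.** On the event in (16), $y$ lies in a fixed compact subset of $V_1$ for large $n$. Let $H_\rho$ be the function $H$ of Lemma 3 with $\rho$ in place of $\pi$. Its normalizing constant tends uniformly to $N_0$. For $a=y+\epsilon\alpha$ with $\alpha$ bounded, $G_n(a)$ is the quotient of

$$\Gamma(\xi,\epsilon,\alpha)=\int H_\rho(\xi,\epsilon,\alpha+z)\,1\{\|z\|\le\ell(y+\epsilon\alpha+\epsilon z,\epsilon)\}\,dz$$

by that constant. For small $\epsilon$, the implicit function theorem shows that the domain of integration is star-shaped, with a radial function smooth in all variables. Thus $\Gamma$ is smooth.

At $\epsilon=0$, Lemma 2 shows that $\Gamma$ has a unique, nondegenerate maximum at $\alpha=0$. For large $\|\alpha\|$, the probability $G_n$ is uniformly small, since $\ell$ is bounded and the rescaled posteriors are uniformly tight. Hence the global maximum of $G_n$ occurs at $\alpha=O(\epsilon)$. The estimator $d_n$ corresponds to $\alpha_n=\epsilon(g+v)+O(\epsilon^3)$. Taylor's formula now gives, uniformly,

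$$\sup_aG_n(a)-G_n(d_n)=\epsilon^2\Lambda(\xi)+o(\epsilon^2),\qquad \Lambda=\tfrac12h^\top\mathcal H^{-1}h.$$

Here $\mathcal H(\xi)=-\nabla_\alpha^2\Gamma(\xi,0,0)/N_0$ and $h(\xi)=\lim\epsilon^{-1}\nabla_\alpha\Gamma(\xi,\epsilon,\alpha_n)/N_0$ are continuous.

**3.** At $e=0$, Lemma 2 gives $\mathcal H=A\mathcal I$. Expanding both the integrand and its domain, we also have

$$\begin{aligned}\frac{\Gamma}{N_0}={}&\int_{\|z\|\le s}\phi_y(\alpha+z)\big[1+\epsilon\{(\alpha+z)^\top\nabla\log\rho-Q_y(\alpha+z)\}\big]dz\\&+\epsilon\int_{\|z\|=s}\phi_y(\alpha+z)\,(\alpha+z)^\top\nabla s\,dS+O(\epsilon^2).\end{aligned}$$

Since $\Gamma$ is smooth, this expansion may be differentiated in $\alpha$. By (3), the surface integral has gradient $-A\omega$ at $\alpha=0$. Using (6), we get

$$h=-A\mathcal I(g+v)+A\nabla\log\rho-\frac1s\int_{\|z\|=s}zQ_y\phi_y\,dS-A\omega=-A(b_v-\nabla\log\rho).$$

So $\int_S\Lambda(\theta,0)\rho\,d\theta$ is the right side of (15).

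Under the joint law, $(y,e,d_n)-(\Theta,0,\Theta)\to0$ in probability. The set $S$ is closed, and $\Lambda$ is bounded, continuous and nonnegative. Dividing (16) by $\epsilon^2$ and taking the upper limit proves (15). □

Combining the two theorems gives a necessary and sufficient condition.

**Corollary 2.** *Let $V$ be bounded, convex and open, with $\bar V\subset\Omega$.*

*(i) Under (A1)–(A3), $(\delta_n)$ is locally improvable in $V$ if and only if $\omega$ fails to be closed at some point of $V$.*

*(ii) Under (A1) and (A2), the corrected estimator*

$$\delta_n^*=\delta_n-\frac1n(\mathcal I^{-1}\omega)(\delta_n) \tag{17}$$

*is not locally improvable in $V$.*

*Proof.* If $\omega$ is not closed at some point of $V$, apply Theorem 1 with $\bar U\subset V$ and take $S=\bar U$. If $\omega$ is closed on the convex set $V$, then $\nabla\log\pi+\omega=\nabla\log\rho$ for some smooth positive $\rho$. With this $\rho$ and $v=0$, inequality (15) forces $\gamma\equiv0$. For (ii), take $v=-\mathcal I^{-1}\omega$ and $\rho=\pi$. □

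## 4. A comparison of the posterior medloss estimator and its two modifications

The estimators $\delta_n$, $\tilde\delta_n$ and $\delta_n^*$ differ by $O_p(1/n)$, so they have the same efficient normal limit. They separate at relative order $1/n$ in the median risk. This order cannot be improved in Theorem 1: taking $v=0$ and $\rho=\pi$ in (15) bounds the weighted average of every attainable gain by $\frac12\int_S\omega^\top A\mathcal I^{-1}\omega\,\pi\,d\theta$.

The proof of Theorem 2 also explains the failure. The posterior medloss estimator maximizes the posterior probability of a ball whose radius is fixed by the data. The median risk calls for maximizing the posterior probability of $\{\theta:\|a-\theta\|\le R(d,\theta)\}$, where the radius varies with the parameter. The field $\omega$ measures the difference between these two problems. Where it is a gradient, the difference can be absorbed into the prior. Otherwise it cannot, and (17) subtracts it.

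There are familiar models in which $\omega$ is closed. This is automatic when $p=1$. If $\mathcal I$ is constant, as in normal linear regression with known variance, then $\omega=0$. If $\mathcal I(\theta)=I/\lambda(\theta)$, then

$$\omega=\tfrac12(\operatorname{med}\chi^2_p-p)\nabla\log\lambda.$$

Corollary 1 shows, however, that combining any two independent one-parameter problems with nonconstant information produces the obstruction.

The two modifications serve different purposes. Under the conditions of Theorem 1, $\tilde\delta_n$ dominates $\delta_n$, although the required sample size depends on the model and the prior. The estimator $\delta_n^*$ is explicit and cannot be locally improved at order $1/n$, but we do not claim that it dominates $\delta_n$. Nor does Corollary 2 assert exact admissibility, since it leaves open smaller gains and modifications that are not local. Finally, our proofs use the density of the sufficient statistic, so they do not cover lattice data or models outside the exponential families in (A1).
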